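# A SHORT PROOF OF MONTEIRO'S THEOREM ON THE CONTINUOUS TRAJECTORIES OF A POTENTIAL REDUCTION ALGORITHM

Claude

*Autonomous unpublished manuscript*

Consider a linear program $\min\{c^Tx;\ Ax=b,\ x\ge 0\}$ in $n$ variables, possibly degenerate, with $A$ of full row rank. Suppose that it has optimal value $0$, a bounded optimal face and strictly positive feasible points, none of them optimal. Monteiro proved that the trajectories of the potential reduction vector field

$$\Phi_q(x)=-XP_{AX}\Big[Xc-\frac{c^Tx}{q}\mathbf 1\Big]$$

converge to the center of the optimal face if $q>n$, or if $q=n$ and the feasible set is bounded. He also determined their limiting directions, which change character when $q$ equals twice the number of variables that vanish on that face. We give a short, self-contained proof of both results. Each trajectory is the image of a solution of a planar system under a map that is smooth up to the boundary. The planar system has an explicit Lyapunov function, and the threshold is the value of $q$ at which its two decay rates agree. For $q=n$ the proof needs only $b\ne0$ in place of a bounded feasible set.

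*AMS subject classification.* 90C05.
*Key words.* Linear programming, potential reduction algorithms, continuous trajectories, analytic center.

**1. Introduction.** Letting the step length of an interior point method tend to zero produces a flow, and the behavior of that flow near the optimal face has been studied for several methods. Bayer and Lagarias [2] showed that the affine scaling flow becomes linear in Legendre transform coordinates. Adler and Monteiro [1] found its limits without nondegeneracy assumptions. Monteiro [7] treated the field $\Phi_q$ of Gonzaga's potential reduction (PR) algorithm [4]. Tütüncü [10] later obtained analogous results for a different, primal-dual, vector field.

The main results of [7] are its Theorems 3.3 and 4.4. Under the assumptions listed in §2.1, the first says that every PR trajectory converges to the center of the optimal face. The second gives the limit of the unit tangent. Let $N$ index the variables that vanish on the optimal face.

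- For $q<2|N|$, all trajectories arrive along the same direction.
- For $q>2|N|$ and a face of positive dimension, almost all arrive tangentially to the face.
- For $q=2|N|$, they arrive transversally, along a direction that may depend on the starting point.

The proof in [7], the only one known to us, has several stages. A potential function argument first shows that the objective tends to zero. Auxiliary dual curves are then introduced, and separate arguments find the limits of these curves, of the trajectory, of the dual estimates and of the derivatives of the dual curves. A growth estimate built on these limits finally yields the directions.

The purpose of this paper is to prove both theorems without those stages. We write a trajectory as $x=\xi(h,\beta)$, where $\xi$ is smooth on the closed quadrant $h,\beta\ge0$ and, after a change of time,

$$h'=-(1-G)h,\qquad \beta'=-G\beta .$$

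Here $G$ is a smooth function of $(h,\beta)$ that equals $|N|/q$ on the axis $h=0$. One identity shows that $h$ is integrable. Consequently $h$ and $\beta$ decay at the exact exponential rates $1-|N|/q$ and $|N|/q$. Convergence then follows from the continuity of $\xi$, and the directions follow from the chain rule.

Two ingredients are borrowed. The variable $h$, the change of time and the description of a trajectory by perturbed barrier problems come from [7, §3], which builds on [1]. Dividing the vanishing variables by the barrier parameter and applying the implicit function theorem is the known route to analyticity of central paths at their endpoint; see Stoer and Wechs [9] and Halická [5]. What we add is the use of $\beta$ as a second independent parameter, which closes the system in the plane, and the Lyapunov function of Lemma 3.1. All the steps are proved below. Beyond calculus and basic facts on ordinary differential equations [6], we use only linear programming duality with strict complementarity.

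In §2 we state the assumptions and construct $\xi$. In §3 we analyze the planar system and prove convergence. In §4 we find the limiting directions and, as a by-product, the limit of the dual estimates.

**2. Problem description and preliminary results.**

2.1. *Notation and assumptions.* Let $A$ be an $m\times n$ matrix, and consider the pair of problems

$$\text{(P)}\quad \min\{c^Tx;\ Ax=b,\ x\ge0\},\qquad\qquad \text{(D)}\quad \max\{b^Ty;\ A^Ty+z=c,\ z\ge0\}.$$

Put $S_I=\{x;\ Ax=b,\ x>0\}$, and let $S_O$ and $T_O$ be the optimal faces of (P) and (D). Products and powers of vectors are taken componentwise. We write $X=\operatorname{diag}(x)$, $\mathbf 1$ for the vector of ones, and $P_{AX}$ for the orthogonal projection onto $\ker(AX)$. The following hypotheses are in force throughout.

ASSUMPTION 2.1. *The set $S_I$ is nonempty, the optimal value is $0$, $c^Tx>0$ on $S_I$, the face $S_O$ is nonempty and bounded, and $\operatorname{rank}(A)=m$.*

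ASSUMPTION 2.2. *Either $q>n$, or $q=n$ and $b\neq0$.*

Assumption 2.1 is that of [7]. For $q=n$, [7] requires a bounded feasible set. This implies $b\ne0$, because a cone containing a positive vector is unbounded.

The strict complementarity theorem [3], [8] gives a partition $(B,N)$ of $\{1,\dots,n\}$ with the following properties. A feasible $x$ is optimal exactly when $x_N=0$, a feasible $(y,z)$ is optimal exactly when $z_B=0$, and some optimal pair has $x_B>0$ and $z_N>0$.

The face $T_O$ is bounded, since $x^Tz=c^Tx$ for $x\in S_I$ and $(y,z)\in T_O$. We may therefore define the *centers*: $x^*$ maximizes $\sum_{j\in B}\ln x_j$ over $S_O$, and $(y^*,z^*)$ maximizes $\sum_{j\in N}\ln z_j$ over $T_O$.

Since no point of $S_I$ is optimal, $N\ne\varnothing$. Since $b=A_Bx_B^*$, Assumption 2.2 implies that $q>n$ or $B\ne\varnothing$. Hence

$$\gamma\equiv|N|/q\in(0,1).$$

2.2. *A normalization.* Replacing $c$ by $z^*=c-A^Ty^*$ changes neither $c^Tx$ on $\{Ax=b\}$ nor $\Phi_q$, because $b^Ty^*=0$ and $P_{AX}XA^T=0$. Invertible row operations on $(A,b)$ do not change them either. We may thus assume that

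$$c_B=0,\quad c_N=z_N^*>0,\qquad A=(A_B\ \ A_N)=\begin{pmatrix}A_1&A_2\\0&A_3\end{pmatrix},\qquad b=\begin{pmatrix}b_1\\0\end{pmatrix},$$

where $A_1$ and $A_3$ have full row rank. Some blocks may be empty.

The vectors $z_N$ occurring in $T_O$ are now the nonnegative elements of $c_N+\operatorname{range}(A_3^T)$. The optimality conditions for the two centers therefore read

$$(x_B^*)^{-1}\in\operatorname{range}(A_1^T)=\operatorname{range}(A_B^T),\qquad A_3c_N^{-1}=0. \tag{2.1}$$

For $h\ge0$ define

$$D_h=\begin{pmatrix}I_B&0\\0&hI_N\end{pmatrix},\qquad A_h=\begin{pmatrix}A_1&hA_2\\0&A_3\end{pmatrix}.$$

The matrix $A_h$ has full row rank even at $h=0$. Multiplying its second block row by $h$ gives $AD_h$. So, for $h>0$,

$$A_hv=b\iff AD_hv=b,\qquad \operatorname{range}(A_h^T)=D_h\operatorname{range}(A^T). \tag{2.2}$$

2.3. *A two-parameter family of barrier problems.* Fix a vector $p>0$ and let $Q=[0,\infty)^2$.

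LEMMA 2.1. *For every $(h,\beta)\in Q$, the system*

$$v>0,\qquad A_hv=b,\qquad v^{-1}-c-\beta D_hp\in\operatorname{range}(A_h^T) \tag{2.3}$$

*has exactly one solution $v(h,\beta)$, and $v$ is $C^\infty$ on $Q$, boundary included. Moreover,*

(a) $v_N(0,\beta)=c_N^{-1}$ *for all* $\beta\ge0$;

(b) $v_B(0,\beta)=x_B^*$ *whenever* $\beta p_B\in\operatorname{range}(A_B^T)$, *in particular for* $\beta=0$.

PROOF. System (2.3) is the optimality condition of the strictly convex problem

$$\min\Big\{(c+\beta D_hp)^Tv-\sum_{j=1}^n\ln v_j;\ A_hv=b,\ v>0\Big\}.$$

The feasible set contains $D_h^{-1}S_I$ if $h>0$, and it contains $(x_B^*,c_N^{-1})$ if $h=0$.

By (2.1), $\operatorname{range}(A_h^T)$ contains a vector whose $B$-part is positive. Adding a small positive multiple of it to $c+\beta D_hp$ gives a vector $w>0$, and changes the objective by a constant on the feasible set. Each function $w_jv_j-\ln v_j$ tends to $+\infty$ at both ends of $(0,\infty)$. So the minimizer exists, and it is unique.

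Write (2.3) as $v^{-1}-c-\beta D_hp-A_h^Ty=0$, $A_hv=b$. The Jacobian with respect to $(v,y)$ is

$$\begin{pmatrix}-V^{-2}&-A_h^T\\A_h&0\end{pmatrix},\qquad V=\operatorname{diag}(v).$$

It is nonsingular because $A_hV^2A_h^T$ is positive definite. The implicit function theorem gives a smooth solution near each point of $Q$, and by uniqueness this solution agrees with $v$ on $Q$.

At $h=0$, (2.3) splits into the two independent systems

$$A_3v_N=0,\quad v_N^{-1}-c_N\in\operatorname{range}(A_3^T)\qquad\text{and}\qquad A_1v_B=b_1,\quad v_B^{-1}-\beta p_B\in\operatorname{range}(A_1^T).$$

Statements (a) and (b) follow from (2.1) and uniqueness. □

Define smooth functions on $Q$ by

$$\xi(h,\beta)=D_hv=(v_B,\,hv_N),\qquad G(h,\beta)=c^Tv/q>0 .$$

Then $A\xi=b$ and $c^T\xi=qhG$, and Lemma 2.1 gives

$$\xi(0,0)=x^*,\qquad G(0,\beta)=\gamma\quad\text{for all }\beta\ge0. \tag{2.4}$$

For $h>0$, (2.2) shows that $\xi(h,\beta)$ is the unique point of $S_I$ satisfying

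$$\xi^{-1}-c/h-\beta p\in\operatorname{range}(A^T). \tag{2.5}$$

**3. Convergence of the PR trajectories.** Let $x^0\in S_I$ be given. Choose $h_0>0$ so large that

$$p\equiv(x^0)^{-1}-c/h_0>0,$$

and use this $p$ in §2.3. Then $p_B=(x_B^0)^{-1}$, and $\xi(h_0,1)=x^0$ by (2.5). With a prime denoting $d/d\mu$, consider the following problem in the open quadrant:

$$h'=-\big(1-G(h,\beta)\big)h,\qquad \beta'=-G(h,\beta)\beta,\qquad h(0)=h_0,\quad\beta(0)=1. \tag{3.1}$$

LEMMA 3.1. *The solution of (3.1) exists for all $\mu\ge0$. The functions $e^{(1-\gamma)\mu}h(\mu)$ and $e^{\gamma\mu}\beta(\mu)$ have finite positive limits as $\mu\to\infty$.*

PROOF. The vector in (2.5) is orthogonal to $\xi-x^*\in\ker A$. This says that

$$qG=n-\sum_{j\in B}\frac{x_j^*}{v_j}-\beta p^T\xi+\beta p^Tx^*.$$

Let $H=h\,(q+\beta p^Tx^*)$. Since $(h\beta)'=-h\beta$ and $p^T\xi\ge0$, we obtain

$$H'=-h\,\big(q-qG+\beta p^Tx^*\big)\le-h\,\Theta,\qquad\text{where}\quad \Theta\equiv q-n+\sum_{j\in B}\frac{x_j^*}{v_j}. \tag{3.2}$$

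The function $\Theta$ is continuous on $Q$. It is positive because $q\ge n$ and either $q>n$ or $B\neq\varnothing$.

Thus $H$ and $\beta$ both decrease. As $qh\le H$, the solution stays in the compact rectangle

$$K=[0,H(0)/q]\times[0,1].$$

Since $h\beta=h_0e^{-\mu}$, it also stays away from the axes on bounded intervals of $\mu$. It therefore exists for all $\mu\ge0$.

Integrating (3.2) gives $\int_0^\infty h\,d\mu\le H(0)/\min_K\Theta$. By (2.4) and smoothness, $G-\gamma=O(h)$ on $K$. So $G-\gamma$ is absolutely integrable along the solution. The lemma now follows from

$$\big(\ln(e^{(1-\gamma)\mu}h)\big)'=G-\gamma=-\big(\ln(e^{\gamma\mu}\beta)\big)'.\qquad\square$$

We can now identify the PR trajectory through $x^0$ and prove the first main result, Theorem 3.3 of [7].

THEOREM 3.1. *Under Assumptions 2.1 and 2.2, the solution of $\dot x=\Phi_q(x)$, $x(0)=x^0\in S_I$, exists for all $t\ge0$ and converges to $x^*$ as $t\to\infty$. It is given by*

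$$x=\xi\big(h(\mu),\beta(\mu)\big),\qquad t=\int_0^\mu\frac{ds}{h(s)}. \tag{3.3}$$

PROOF. Define $x$ and $t$ by (3.3). Differentiating (2.5) along (3.1) gives

$$-X^{-2}x'-(1-G)\,c/h+G\beta p\in\operatorname{range}(A^T).$$

Add $G$ times the vector in (2.5), multiply by $hX$, and use $hG=c^Tx/q$. The result is

$$-hX^{-1}x'-\Big[Xc-\frac{c^Tx}{q}\mathbf 1\Big]\in\operatorname{range}(XA^T).$$

Since $X^{-1}x'\in\ker(AX)$, applying $P_{AX}$ yields $hx'=\Phi_q(x)$. In other words, $dx/dt=\Phi_q(x)$.

By Lemma 3.1, $(h,\beta)\to(0,0)$. Hence $\mu\mapsto t$ maps $[0,\infty)$ onto itself, and $x\to\xi(0,0)=x^*$. The field $\Phi_q$ is smooth on $S_I$, so this is the only solution starting at $x^0$. □

**4. The limiting direction of the PR trajectories.** Two vectors describe all the limiting directions. The first, $d^*$, does not depend on $x^0$. It has $d_N^*=-(z_N^*)^{-1}$, and $d_B^*$ is the solution of

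$$\min\big\{\|(x_B^*)^{-1}d_B\|^2;\ A_Bd_B=A_N(z_N^*)^{-1}\big\}. \tag{4.1}$$

The second, $\hat d$, is parallel to $S_O$. It has $\hat d_N=0$, and $\hat d_B$ is the solution of

$$\min\big\{-[(x_B^0)^{-1}]^Td_B+\tfrac12\|(x_B^*)^{-1}d_B\|^2;\ A_Bd_B=0\big\}. \tag{4.2}$$

Note that $d^*\ne0$, and that $\hat d=0$ exactly when $(x_B^0)^{-1}\in\operatorname{range}(A_B^T)$.

LEMMA 4.1. $\partial_h\xi(0,0)=-d^*$ *and* $\partial_\beta\xi(0,0)=-\hat d$.

PROOF. On all of $Q$ we have

$$\xi_N=hv_N,\qquad A\xi=b,\qquad \xi_B^{-1}-\beta p_B\in\operatorname{range}(A_B^T),$$

the last relation being the $B$-part of (2.3). We differentiate these relations at the origin. For $d=-\partial_h\xi(0,0)$ we get

$$d_N=-(z_N^*)^{-1},\qquad Ad=0,\qquad (x_B^*)^{-2}d_B\in\operatorname{range}(A_B^T).$$

For $d=-\partial_\beta\xi(0,0)$ we get

$$d_N=0,\qquad Ad=0,\qquad (x_B^*)^{-2}d_B-(x_B^0)^{-1}\in\operatorname{range}(A_B^T).$$

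These are the optimality conditions of the strictly convex problems (4.1) and (4.2). □

The second main result is Theorem 4.4 of [7].

THEOREM 4.1. *Under Assumptions 2.1 and 2.2, let $x(t)$ be the solution of $\dot x=\Phi_q(x)$, $x(0)=x^0\in S_I$. Then $\dot x(t)/\|\dot x(t)\|\to d/\|d\|$ as $t\to\infty$, where $d$ is as follows.*

(1) *If $q<2|N|$, then $d=d^*$.*

(2) *If $q>2|N|$, then*

  (a) $d=d^*$ *when* $(x_B^0)^{-1}\in\operatorname{range}(A_B^T)$;

  (b) $d=\hat d\neq0$ *when* $(x_B^0)^{-1}\notin\operatorname{range}(A_B^T)$.

(3) *If $q=2|N|$, then the limit*

$$l=\lim_{t\to\infty}\frac{c^Tx(t)}{|N|}\exp\Big(\frac1q\int_0^tc^Tx(s)\,ds\Big) \tag{4.3}$$

*exists in $(0,\infty)$, and $d=d^*+l^{-1}\hat d$. Equivalently, $d_N=-(z_N^*)^{-1}$ and $d_B$ solves*

$$\min\big\{-l^{-1}[(x_B^0)^{-1}]^Td_B+\tfrac12\|(x_B^*)^{-1}d_B\|^2;\ A_Bd_B=A_N(z_N^*)^{-1}\big\}.$$

PROOF. Since $\dot x=hx'$, it suffices to find the limiting direction of $x'$. By the chain rule and Lemma 4.1,

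$$x'=-(1-G)h\,\partial_h\xi-G\beta\,\partial_\beta\xi=(1-\gamma)h\,\big(d^*+o(1)\big)+\gamma\beta\,\big(\hat d+o(1)\big). \tag{4.4}$$

By Lemma 3.1, $h/\beta$ is asymptotic to a positive multiple of $e^{(2\gamma-1)\mu}$.

If $q<2|N|$, then $\gamma>\frac12$ and $\beta=o(h)$, which proves (1). If $q>2|N|$, then $h=o(\beta)$, which proves (2)(b).

In case (2)(a), Lemma 2.1(b) gives $\xi(0,\beta)=x^*$ for every $\beta\ge0$. Hence $\partial_\beta\xi$ vanishes on the axis $h=0$ and is $O(h)$ on $K$. The term $G\beta\,\partial_\beta\xi$ in (4.4) is then $O(h\beta)=o(h)$, which proves (2)(a).

If $q=2|N|$, then $\gamma=\frac12$ and $h/\beta$ has a finite positive limit. We have $c^Tx/|N|=hG/\gamma$ and $\dot\beta=-(c^Tx/q)\beta$. So the expression in (4.3) equals $(G/\gamma)\,h/\beta$, and $l=\lim h/\beta$. Now (4.4) gives $2x'/h\to d^*+l^{-1}\hat d$, a vector with nonzero $N$-part. Its second description follows by adding $l^{-1}$ times the optimality conditions of (4.2) to those of (4.1). □

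The proofs of the main results are complete. The following remarks relate them to the formulation in [7].

REMARK 4.1. The number $l$ is the constant $l(x^0)$ of [7], and the factor $|N|/(q-|N|)$ that accompanies it there equals $1$ when $q=2|N|$. To check the first claim, put $g=c^Tx/q$. In [7], $l(x^0)=\lim\tilde h^2e^{\tilde\mu}$, where

$$d\tilde\mu/dt=\tilde h,\qquad d\tilde h/d\tilde\mu=g-\tilde h,\qquad (\tilde\mu,\tilde h)=(0,1)\ \text{ at } t=0.$$

Both $1/h$ and $1/\tilde h$ solve the linear equation $\dot a=1-ga$, while $\dot\beta=-g\beta$. Hence $1/\tilde h=1/h+(1-1/h_0)\beta$, and so $\tilde h/h\to1$. Also $\frac{d}{dt}\ln(\tilde h\beta)=-\tilde h$, so $\tilde h\beta=e^{-\tilde\mu}$. Therefore $\tilde h^2e^{\tilde\mu}=\tilde h/\beta\to l$.

REMARK 4.2. If $S_O$ is a single vertex, then $\ker A_B=\{0\}$ and $\hat d=0$. All trajectories then arrive along $d^*$, for every admissible $q$. By Lemma 4.1, this is the limiting direction of the central path $h\mapsto\xi(h,0)$.

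Suppose instead that $\dim S_O>0$, and slice $S_I$ by fixing $x_N$. Each slice is bounded, because $S_O$ is. For every vector $w$, exactly one point of the slice satisfies $x_B^{-1}-w\in\operatorname{range}(A_B^T)$, namely the minimizer of $w^Tx_B-\sum_{j\in B}\ln x_j$. Hence $x^0\mapsto\hat d_B$ maps each slice bijectively onto $\ker A_B$.

In particular, $\hat d=0$ at just one point of each slice, and these points form a null set in $S_I$. For $q>2|N|$, almost every trajectory thus arrives tangentially to $S_O$, and every direction parallel to $S_O$ occurs. For $q=2|N|$, no trajectory arrives tangentially, since $d_N\ne0$, and different directions of $\hat d$ give different directions of arrival.

REMARK 4.3. The condition $b\neq0$ for $q=n$ cannot be dropped. If $b=0$, the point $x=\xi(1,0)$ satisfies $x^{-1}-c\in\operatorname{range}(A^T)$ and $Ax=0$. Then $c^Tx=n$ and $\Phi_n(x)=0$, so the trajectory through $x$ is constant.

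Finally, we recover the limit of the dual estimates

$$y^E(x)=(AX^2A^T)^{-1}AX\Big[Xc-\frac{c^Tx}{q}\mathbf 1\Big],\qquad z^E(x)=c-A^Ty^E(x).$$

This is Theorem 4.1 of [7], where it is a main step toward the limiting directions. Here it is a consequence of (3.3).

COROLLARY 4.1. *Under Assumptions 2.1 and 2.2, along every PR trajectory, $(y^E,z^E)\to(y^*,z^*)$ and $z_B^E/c^Tx\to q^{-1}(x_B^*)^{-1}$ as $t\to\infty$.*

PROOF. The normalization of §2.2 does not change $z^E$. We have $\Phi_q(x)=-X[Xz^E-(c^Tx/q)\mathbf 1]$, so $z^E=hGx^{-1}+h\,(x^{-1})'$. Substituting $x=(v_B,hv_N)$ and using (3.1), we find

$$z_B^E=h\big[Gv_B^{-1}+(v_B^{-1})'\big],\qquad z_N^E=v_N^{-1}+(v_N^{-1})'.$$

Now $v\to(x_B^*,(z_N^*)^{-1})$, $v'=h'\partial_hv+\beta'\partial_\beta v\to0$, $G\to\gamma$ and $c^Tx=qhG$. This gives the limits involving $z^E$. The limit of $y^E$ follows because $A$ has full row rank. □
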